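# Sharp Learning Thresholds for Compositional Optimization in Misspecified Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous schemes for misspecified optimization evaluate each gradient at the current estimate of an unknown parameter. Yang, Fang, and Shanbhag (2024) develop such schemes for nonconvex compositional problems and caution that convergence may be lost if the estimate improves too slowly. We determine exactly when this happens. Suppose the optimization steps are of order $k^{-a}$ and the mean-square learning error is of order $k^{-c}$. Stationarity of all limit points is guaranteed for arbitrary learners if and only if $a+c>1$, and for stochastic gradient learners if and only if $a+c>1$ or $a+4c>3$. For smooth learning losses and step-sizes suited to noisy oracles, the answer depends on how the learners are attached to the composition. If one learner serves both levels, the exact condition is $a+2c>1$, and the scheme can fail even when the objective does not depend on the parameter. If the levels have independent learners, every $c>0$ suffices. Averaging the estimates also removes the threshold.

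**Keywords** stochastic optimization · compositional optimization · misspecification · almost sure convergence

## 1. Introduction

Many decision problems contain parameters that must be learned while the problem is being solved. Yang, Fang, and Shanbhag (2024), henceforth YFS, consider

$$\min_{x\in\mathbb R^n}F(x;\theta^*),\qquad F(x;\theta)\triangleq f\big(g(x;\theta_2);\theta_1\big),\tag{1.1}$$

where $f$ and $g$ are expectations and each $\theta_j^*$ solves a strongly convex stochastic program. Their scheme, m-SCGD, updates the decision, an estimate of the inner value, and the parameter estimates together. The respective step-sizes are of order $k^{-a}$, $k^{-b}$, and $k^{-c}$.

For nonconvex $F$, their Theorem 2.1(b) states that every limit point is almost surely stationary, under conditions that require $c>1/2$ and $2a>1+c$. Their Remark 3.1 allows other learners and warns that, with slower learning, convergence is no longer assured "beyond a certain point." We ask where that point is. The learner's rate alone does not determine the answer, because two further features matter.

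(i) *The distance traveled by the learner.* A frozen, incorrect parameter still defines a potential that the optimizer descends. The parameter has to keep moving in order to push the decision uphill repeatedly.

(ii) *Dependence between the levels.* The search direction is a product of one factor from each level. If both factors fluctuate with the same estimate, their covariance creates a drift that need not be a gradient.

### 1.1. Motivating Examples

(A) *Risk-averse optimization.* In the mean-semideviation experiment of YFS, one uncertain utility appears at two levels, and a single estimate is supplied to both. One would like to know whether such sharing can affect convergence.

(B) *A parameter that cancels.* For $u\in\mathbb R^2$, let $u^\perp$ be its counterclockwise rotation by a right angle. Set

$$g(u;\vartheta)=(u,\vartheta u),\qquad f(y^1,y^2;\vartheta)=\vartheta\langle y^1,(y^2)^\perp\rangle .$$

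The composition vanishes for every $\vartheta$. Suppose, however, that $\vartheta$ fluctuates rapidly around zero. A moving average of $g$ is then close to $(u,0)$, and the scheme moves in the direction $\vartheta^2u^\perp$, which is a rotation. Theorem 3.1 identifies when such a drift can destroy convergence.

### 1.2. Related Work

**1.2.1. Misspecified and Compositional Optimization.** Coupled learning and optimization has been analyzed for convex problems by Jiang and Shanbhag (2016) and Ahmadi and Shanbhag (2020). Lei and Shanbhag (2020) treat nonconvex problems using increasing batch sizes. The compositional recursion is that of Wang et al. (2017), and Chen et al. (2021) sharpen its analysis for smooth problems. These works give sufficient conditions. Sarkar and Aggarwal (2026) find a phase transition in the mean-square rates of nonlinear two-timescale recursions, whereas our thresholds concern convergence itself.

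**1.2.2. Biased Gradients and Sard's Theorem.** For bounded iterates and objectives that are more than $n$ times differentiable, any vanishing bias is harmless (Tadić and Doucet 2017). YFS assume only Lipschitz gradients. In that class, a function can vary along a connected set of critical points, as in Whitney (1935), and chain recurrent points of the gradient flow need not be stationary (Hurley 1995). The closest counterexample to ours is due to Ríos-Zertuche (2022), who sends a subgradient sequence around a Whitney-type loop. That objective is nonsmooth, and the step-sizes are part of the construction.

**1.2.3. Novelty.** Our objectives have Lipschitz gradients, the step-sizes are prescribed, and the motion is powered by a learner that never observes the decision. We borrow Whitney's idea, a snowflake curve in the manner of Assouad (1983), and the ratchet mechanism of Brownian motors (Reimann 2002). The positive results use time windows (Kushner and Yin 2003), comparison with an earlier iterate (Shamir and Zhang 2013), and Wasserstein contraction of stochastic gradient descent, or SGD (Dieuleveut et al. 2020). Sufficiency of $a+c>1$ is what the usual descent inequality for biased gradients predicts. To our knowledge, its necessity, the other two thresholds, and the separation between shared and independent learners are new.

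### 1.3. Gaps, Contributions, and Outline

Existing analyses do not say which restrictions on the learner are necessary. We give the following exact conditions, including all boundary cases.

| Learner | Stationarity is guaranteed exactly when |
|---|---|
| Arbitrary, with mean-square error $O(k^{-c})$ | $a+c>1$ |
| SGD, under the assumptions of YFS | $a+c>1$ or $a+4c>3$ |
| Regular SGD, possibly shared by the levels (for $a+b>1$) | $a+2c>1$ |
| Regular SGD, independent across levels (for $a+b>1$) | always |
| Running average of any of these | always |

**1.3.1. Organization and Notation.** Section 2 treats general learners, Section 3 treats regular and averaged learners, and Section 4 concludes. All proofs appear in the e-companion below. We write $W_1,W_2$ for Wasserstein distances and $\asymp$ for equality up to constant factors. The notation $\tilde O$ suppresses logarithms.

## 2. The Basic Algorithm with General Learners

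Let $\theta^k=(\theta_1^k,\theta_2^k)$ take values in a closed convex set $\Theta=\Theta_1\times\Theta_2$, and let $\mathcal F_k$ be the history at iteration $k$.

**Algorithm 1** (m-SCGD of YFS). For $k\ge1$,

$$\begin{aligned}x_{k+1}&=x_k-\alpha_k\big[\nabla g(x_k;\theta_2^k)\nabla f(y_k;\theta_1^k)+w_k\big],\\ y_{k+1}&=(1-\beta_k)y_k+\beta_k\big[g(x_{k+1};\theta_2^k)+w_k'\big].\end{aligned}$$

**Sampling oracle.** The errors $w_k,w_k'$ are martingale differences with second moments $O(k^{-b_0})$, where $b_0\ge0$. The oracle of YFS has $b_0=0$. Positive values cover growing batches and exact evaluations.

**Assumption 2.1.** *The functions $f$ and $g$ are bounded. Their gradients in the first argument are bounded by $L\ge1$ and are $L$-Lipschitz in that argument. The maps $g$, $\nabla g$, and $\nabla f$ are $\kappa$-Lipschitz in the parameter.*

**Assumption 2.2.** *The step-sizes are $\alpha_k=C_ak^{-a}$ and $\beta_k=C_bk^{-b}$, with $0\le b\le a\le1$ and $a+b+b_0>1$. For large $k$, $\beta_k\le1$ and $\alpha_k\le h\beta_k$, where $h=h(L)>0$ is given by Lemma A.1.*

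The last requirement is automatic when $0<b<a$. For $c\in(0,1]$, we consider two classes of learners.

**Class A (arbitrary learners).** The sequence $\theta^k$ is adapted, and $\mathbb E\|\theta^k-\theta^*\|^2=O(k^{-c})$.

**Class B (SGD learners).** From a deterministic initial point,

$$\theta_j^{k+1}=\Pi_{\Theta_j}\big[\theta_j^k-\gamma_k\nabla\varphi^{(j)}_{\xi_{j,k}}(\theta_j^k)\big],\qquad\gamma_k=2k^{-c},\quad j=1,2.$$

Each loss $\varphi^{(j)}$ is normalized to be 1-strongly convex and has minimizer $\theta_j^*$ over $\Theta_j$. Its sampled gradients are unbiased and have uniformly bounded second moments. The pairs $(\xi_{1,k},\xi_{2,k})$ are identically distributed, and each is independent of $\mathcal F_k$.

By the standard SGD bound, Class B is contained in Class A. A simple member is the *coin learner*, which estimates the mean of fair signs $\xi_k=\pm1$ using the loss $(\vartheta-\xi)^2/2$:

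$$\vartheta_1=0,\qquad\vartheta_{k+1}=(1-\gamma_k)\vartheta_k+\gamma_k\xi_k.\tag{2.1}$$

Its feasible set is a compact interval containing all possible iterates.

### 2.1. Almost Sure Convergence

Fix the step-sizes and $c$. We call a class of learners **safe** if $\nabla F(x_k;\theta^*)\to0$ almost surely for every learner in the class and every instance satisfying Assumption 2.1.

We call it **unsafe** if, for every $\delta>0$, there are a learner in the class, an initial point, and an instance with $n=10$, $L=1$, and $w_k=w_k'=0$ such that the following holds. With probability at least $1-\delta$, the sequence $\{x_k\}$ is bounded and has a nonstationary limit point.

**Theorem 2.1** (Thresholds for General Learners). *Suppose Assumption 2.2 holds.*

(a) *Class A is safe if $a+c>1$ and is unsafe otherwise.*

(b) *Class B is safe if $a+c>1$ or $a+4c>3$ and is unsafe otherwise. In the unsafe case with $c\ge a$, the outer parameter can be known and the inner one learned by (2.1).*

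The proof is given in e-companion Sections A.2 and B.3.

**Remark 2.1.** For a constant optimization step, no exponent $c\le1$ makes arbitrary learners safe. SGD learners are safe exactly when $c>3/4$.

**Remark 2.2.** In these counterexamples, $f$ is the identity on the relevant range, so they also apply to the accelerated scheme of YFS. They do not use the condition $\alpha_k\le h\beta_k$. In particular, they cover $\alpha_k=k^{-1/2}$, $\beta_k=5k^{-1/2}$, and $\gamma_k=2k^{-1/2}$, for which Theorem 3.2 of YFS gives an undegraded rate for a weighted average of squared gradients. With these steps, learning the mean of a coin can create a nonstationary limit point. The same run with the correct parameter is exact gradient descent and has none.

## 3. Regular and Averaged Learners

Class B permits the sampling noise to depend irregularly on the estimate. We now exclude this.

**Class C (regular learners).** These are the members of Class B for which $\nabla\varphi^{(j)}(\theta_j^*)=0$ and, for some $L_\varphi$,

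$$\mathbb E\|\nabla\varphi_\xi^{(j)}(\vartheta)-\nabla\varphi_\xi^{(j)}(\vartheta')\|^2\le L_\varphi^2\|\vartheta-\vartheta'\|^2\qquad(\vartheta,\vartheta'\in\Theta_j,\ j=1,2).$$

The levels may share samples, so $\theta_1^k=\theta_2^k$ is allowed.

**Class D (independent regular learners).** These are the members of Class C for which $\xi_{1,k}$ and $\xi_{2,k}$ are independent.

**Theorem 3.1** (Shared Versus Independent Learners). *Suppose Assumption 2.2 holds and $a+b>1$, as is automatic when $b_0=0$.*

(a) *Class C is safe if $a+2c>1$ and is unsafe otherwise. In the unsafe case, both levels can use the same coin learner, and $F(x;\theta)$ can be independent of $\theta$.*

(b) *Class D is safe for every $c\in(0,1]$.*

**Theorem 3.2** (Averaged Learners). *Suppose Assumptions 2.1 and 2.2 hold, and let $\theta^k$ belong to Class A for some $c>0$. If Algorithm 1 uses $\bar\theta^k=k^{-1}\sum_{j\le k}\theta^j$ in place of $\theta^k$, then $\nabla F(x_k;\theta^*)\to0$ almost surely.*

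Theorem 3.1 is proved in Sections A.3 and B.4, and Theorem 3.2 in Section A.2.

**Remark 3.1.** Replacing a shared learner by two independent copies leaves the error distribution at each level unchanged, yet it removes the threshold. Averaging is usually adopted to reduce variance (Polyak and Juditsky 1992). Here it works even when it does not improve the rate, because it gives the estimates a path of finite length.

## 4. Concluding Remarks

How slowly a parameter may be learned depends on how its estimate moves and on which levels receive it. Our thresholds are worst-case statements for objectives with Lipschitz gradients, and the positive results concern the unaccelerated two-level scheme with power-law steps. We have not classified regular learners when $a+b\le1$, nor found the smallest dimension in which failure occurs.

---

# E-Companion

## A. Proofs of Convergence

### A.1. A Descent Lemma

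Fix $h\le1/4$ and an index $k_1$ from which on $\alpha_k\le h\beta_k\le h$. Split the subsequent indices into consecutive blocks $I_i=\{k_i,\dots,k_{i+1}-1\}$, each as short as possible subject to $h_i\triangleq\sum_{I_i}\alpha_k\ge h$. Then $h_i\le2h$, $\sum_{I_i}\beta_k\ge1$, and $k_{i+1}=O(k_i)$. Hence

$$\sum_ik_i^{-p}\log^2(2k_i)<\infty\quad\text{whenever }a+p>1.\tag{A.1}$$

For a sequence $(z_k)_{k\in I_i}$, set $\bar z_{k_i}=0$ and $\bar z_{k+1}=(1-\beta_k)\bar z_k+\beta_kz_k$. Define the seminorm

$$[z]_i=\max_{k\in I_i}\Big\|\sum_{j=k_i}^k\alpha_jz_j\Big\|+\sum_{k\in I_i}\alpha_k\|\bar z_k\|+\|\bar z_{k_{i+1}}\|.$$

It has two properties.

**(P1)** It is bounded by a combination of the $\|z_k\|$ with deterministic nonnegative weights of total mass at most 2.

**(P2)** If $\mathbb E\|\sum_{I_i}\lambda_kz_k\|^2\le\varsigma^2\sum_{I_i}\lambda_k^2$ for all deterministic $\lambda_k$, then $\mathbb E[z]_i^2=O(\varsigma^2k_i^{-b}\log^2(2k_i))$.

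For the maximum, (P2) is the Rademacher–Menshov inequality, whose dyadic proof uses only this second-moment bound. For the other terms, the weights defining $\bar z_k$ are at most $\beta_{k_i}$ and sum to at most one. In particular, $\sum_i([w]_i^2+[w']_i^2)<\infty$ almost surely.

Assign to block $i$ a possibly random probability measure $\pi_i$ on $\Theta$. Let $f_i,g_i$ be the averages of $f,g$ under $\pi_i$, and let $\Phi_i=f_i\circ g_i$. With $x=x_{k_i}$ and $\bar y=g_i(x)$, define for $k\in I_i$

$$e_k=\nabla g(x;\theta_2^k)\nabla f(\bar y;\theta_1^k)-\nabla\Phi_i(x),\qquad e_k'=g(x;\theta_2^k)-\bar y.$$

**Lemma A.1.** *There is $h=h(L)>0$ such that, under Assumptions 2.1 and 2.2, $\nabla F(x_k;\theta^*)\to0$ almost surely, provided that almost surely*

$$\sum_iW_1(\pi_i,\pi_{i+1})<\infty,\qquad\int\|\theta-\theta^*\|\,d\pi_i\to0,\qquad\sum_i\big([e]_i^2+[e']_i^2\big)<\infty.$$

**Proof.** Constants $C,C_1$ in this proof depend only on $L$. Write

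$$G_i=\|\nabla\Phi_i(x)\|,\qquad E_i=\|y_{k_i}-\bar y\|,\qquad D_i=\max_{k_i\le k\le k_{i+1}}\|x_k-x\|,$$

and let $R_i=[e+w]_i+[e'+w']_i$ and $\delta_i=W_1(\pi_i,\pi_{i+1})$. Subtracting $f(0;\theta_1)$ from $f$ leaves the algorithm unchanged. Because $g$ is bounded, we then have $\sup|\Phi_{i+1}-\Phi_i|=O(\delta_i)$.

With $z=e'+w'$, the recursion for $y$ gives

$$\|y_k-\bar y\|\le E_i\prod_{j=k_i}^{k-1}(1-\beta_j)+LD_i+\|\bar z_k\|.\tag{A.2}$$

Replacing $(x_k,y_k)$ by $(x,\bar y)$ changes the search direction by at most $L^2(D_i+\|y_k-\bar y\|)$. Thus, for $k_i\le k\le k_{i+1}$,

$$\Big\|x_k-x+\sum_{j=k_i}^{k-1}\alpha_j\nabla\Phi_i(x)\Big\|\le C(hD_i+hE_i+R_i).$$

For small $h$, this yields $D_i\le C(hG_i+hE_i+R_i)$ and

$$\|x_{k_{i+1}}-x+h_i\nabla\Phi_i(x)\|\le C(h^2G_i+hE_i+R_i).$$

Smoothness of $\Phi_i$ and Young's inequality now give

$$\Phi_i(x_{k_{i+1}})\le\Phi_i(x)-\tfrac h2G_i^2+C_1hE_i^2+CR_i^2/h.$$

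By (A.2), $E_{i+1}\le\exp(-1)E_i+2LD_i+R_i+\kappa\delta_i$. For small $h$, it follows that

$$E_{i+1}^2\le\tfrac12E_i^2+C(h^2G_i^2+R_i^2+\kappa^2\delta_i^2).$$

After decreasing $h$ once more, $\Lambda_i=\Phi_i(x_{k_i})+4C_1hE_i^2$ satisfies

$$\Lambda_{i+1}\le\Lambda_i-\tfrac h4G_i^2-C_1hE_i^2+O(R_i^2+\delta_i+\delta_i^2).$$

The last term is summable and $\Lambda_i$ is bounded below. Therefore $G_i,E_i,D_i\to0$. The conclusion follows because $\nabla\Phi_i\to\nabla F(\cdot;\theta^*)$ uniformly. ∎

### A.2. Sufficiency in Theorem 2.1 and Proof of Theorem 3.2

Here $\pi_i$ is a point mass at some $\hat\theta_i$, so $\|e_k\|+\|e_k'\|=O(\|\theta^k-\hat\theta_i\|)$.

*Theorem 2.1(a).* Take $\hat\theta_i=\theta^*$, and apply (P1) and (A.1) with $p=c$.

*Theorem 2.1(b).* We may assume $a+c\le1$ and $a+4c>3$, so $a<1$. Let $\varphi(\theta)=\varphi^{(1)}(\theta_1)+\varphi^{(2)}(\theta_2)$ and $\Delta_k=\mathbb E\varphi(\theta^k)-\varphi(\theta^*)$. For square-integrable, $\mathcal F_k$-measurable $\hat\theta\in\Theta$, convexity gives

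$$\mathbb E\|\theta^{k+1}-\hat\theta\|^2\le\mathbb E\|\theta^k-\hat\theta\|^2-2\gamma_k\mathbb E[\varphi(\theta^k)-\varphi(\hat\theta)]+C\gamma_k^2.\tag{A.3}$$

Taking $\hat\theta=\theta^*$ and summing, we obtain

$$\sum_{K\le k<2K}(\gamma_k\Delta_k+\gamma_k^2)=O(K^{1-2c}).\tag{A.4}$$

Let $J_m$ be the union of the blocks with $m^2\le i<(m+1)^2$. On $J_m$ we have $m\asymp k^{(1-a)/2}$, and consecutive sets $J_m$ have comparable sizes and step-sizes. For $m\ge2$, let $l_m$ minimize $\Delta_k$ over $J_{m-1}$, and use $\hat\theta_i=\theta^{l_m}$ on the blocks in $J_m$. Summing (A.3) from $l_m$ gives

$$u_m^2\triangleq\max_{k\in J_m}\mathbb E\|\theta^k-\theta^{l_m}\|^2\le\sum_{J_{m-1}\cup J_m}(2\gamma_k\Delta_{l_m}+C\gamma_k^2)\le C\sum_{J_{m-1}}(\gamma_k\Delta_k+\gamma_k^2).$$

Since $(1-a)/2<2c-1$, (A.4) implies $\sum_mm^{1+\varepsilon}u_m^2<\infty$ for some $\varepsilon>0$.

The set $J_m$ contains $2m+1$ blocks, so (P1) gives the third hypothesis of Lemma A.1. By Cauchy–Schwarz, $\sum_mu_m<\infty$. As $l_{m+1}\in J_m$, the path $(\theta^{l_m})_m$ has finite expected length. It therefore converges almost surely, and its limit is $\theta^*$. This gives the first two hypotheses.

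*Theorem 3.2.* We have

$$\mathbb E\|\bar\theta^{k+1}-\bar\theta^k\|=\frac{\mathbb E\|\theta^{k+1}-\bar\theta^k\|}{k+1}=O(k^{-1-c/2}).$$

Thus the averaged path almost surely has finite length and converges to $\theta^*$. Take $\hat\theta_i=\bar\theta^{k_i}$. By (P1), $[e]_i+[e']_i$ is at most a constant times the length traveled in block $i$. Lemma A.1 applies. ∎

### A.3. Sufficiency in Theorem 3.1

We may assume $a+c\le1$, so $c<1/2$. Let $\mu_k$ be the law of $\theta^k$, let $G(\theta,\xi)$ be the joint sampled gradient, and take $\pi_i=\mu_{k_i}$. For large $k$, updating two points with the same sample multiplies their mean-square distance by at most

$$1-2\gamma_k+L_\varphi^2\gamma_k^2\le1-\gamma_k.\tag{A.5}$$

*The laws travel a finite distance.* Put $d_k=W_2(\mu_k,\mu_{k+1})$, and couple $\theta\sim\mu_k$ and $\theta'\sim\mu_{k+1}$ optimally. Update them with a common fresh sample and steps $\gamma_k$ and $\gamma_{k+1}$. Before projection, their difference is $U+(\gamma_k-\gamma_{k+1})G(\theta,\xi)$, where

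$$U=\theta'-\theta-\gamma_{k+1}\big(G(\theta',\xi)-G(\theta,\xi)\big).$$

Regularity gives $\mathbb E\|\nabla\varphi(\theta)\|^2=O(\gamma_k)$, so $|\mathbb E\langle U,G(\theta,\xi)\rangle|\le C\sqrt{\gamma_k}\,d_k$. Using (A.5), $\gamma_k-\gamma_{k+1}\le\gamma_k/k$, and Young's inequality, we get

$$d_{k+1}^2\le(1-\gamma_{k+1}/2)d_k^2+C\gamma_k^2/k^2.$$

Since $c<1$, induction gives $d_k^2=O(\gamma_k/k^2)$. Hence $\sum_kd_k<\infty$, and the first two hypotheses of Lemma A.1 hold.

*The fluctuations average out.* In block $i$, the function $H(\theta)=\nabla g(x;\theta_2)\nabla f(\bar y;\theta_1)$ is $\mathcal F_{k_i}$-measurable and $2L\kappa$-Lipschitz. Writing $\mu H=\int H\,d\mu$, decompose

$$e_k=\underbrace{H(\theta^k)-\mu_kH}_{z_k}+(\mu_kH-\pi_iH)+\big(\pi_iH-\nabla\Phi_i(x)\big).\tag{A.6}$$

For $j\le k$ in $I_i$, (A.5) and the Markov property give

$$\|\mathbb E[z_k\mid\mathcal F_j]\|\le C\prod_{l=j}^{k-1}(1-\gamma_l)^{1/2}\int\|\theta^j-\theta\|\,d\mu_j(\theta).$$

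Thus $|\mathbb E\langle z_j,z_k\rangle|\le C\gamma_j\prod_{l=j}^{k-1}(1-\gamma_l)^{1/2}$. The step-sizes within a block are comparable, so this covariance matrix has bounded absolute row sums. Property (P2) applies with $\varsigma=O(1)$, and $a+b>1$ gives $\sum_i[z]_i^2<\infty$ almost surely.

The second term of (A.6) is $O(\sum_{k\in I_i}d_k)$, which is summable over $i$. The third is the covariance under $\pi_i$ of the two factors of $H$. In Class D it vanishes. In Class C it is $O(k_i^{-c})$, which is square-summable when $a+2c>1$. The same argument applies to $e_k'$, with no third term. Property (P1) and Lemma A.1 complete the proof. ∎

## B. Counterexamples

We construct instances for steps $\alpha_k\le1$, with a constant $L_0$ in Assumption 2.1 that does not depend on $C_a$. This suffices. For a large $\Lambda$, construct the instance for the steps $\Lambda^{-3}\alpha_k$, and replace $(g,f)$ by $(g/\Lambda,\Lambda^{-3}f(\Lambda\,\cdot))$. The new instance has $L=1$ and produces the same decisions with the steps $\alpha_k$.

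The decision is $x=(z,v)\in\mathbb R^9\times\mathbb R$. The learner drives $z$ along an infinitely long track in a bounded region. On each lap, $v$ is forced to jump between two wells.

### B.1. The Track

*A snowflake curve.* With $\mathbf e_0,\mathbf e_1,\mathbf e_2$ the standard basis of $\mathbb C^3=\mathbb R^6$, define

$$\Gamma(s)=\sum_{j\ge0}2^{-j}\exp(\mathrm i4^js)\,\mathbf e_{j\bmod3}.$$

Let $d\in(0,\pi]$ be the distance from $s-s'$ to $2\pi\mathbb Z$, and choose $m$ with $\pi/4<4^md\le\pi$. Term $j$ of $\Gamma(s)-\Gamma(s')$ has modulus at most $\min\{2^jd,2^{1-j}\}$. Term $m$ has modulus at least $(2/\pi)2^md$, and the other terms in its coordinate total at most $2^md(1+8/\pi)/7$. Since $2/\pi>(1+8/\pi)/7$,

$$\|\Gamma(s)-\Gamma(s')\|^2\asymp d.\tag{B.1}$$

We use the following case of Whitney's extension theorem (Stein 1970, Chapter VI). A function on a compact set whose increments are bounded by a constant times the squared distance has a bounded extension whose gradient is bounded, Lipschitz, and zero on that set. By (B.1), there is such a function $W$ with $W(\Gamma(s))=\sin s$.

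*A smooth track.* Fix $q\in[0,1]$. Constants below may depend on $q$. For $\psi\ge2$, set

$$\rho=\psi^{-1/2},\qquad\ell=\psi^{(q-1)/2}\ge\rho.$$

Let $Z$ be the convolution of $\Gamma\circ\log$ with a smooth probability density supported in $[-\eta_0,\eta_0]$. By (B.1), $\|Z(\psi)-\Gamma(\log\psi)\|\le C\sqrt{\eta_0}\,\rho$. For fixed $\eta_0$, the first three derivatives of $Z$ are $O(\rho)$. Define

$$P(\psi)=\big(\ell\exp(2\pi\mathrm i\psi),\,Z(\psi),\,\rho\big)\in\mathbb R^2\times\mathbb R^6\times\mathbb R,$$

and write points of this space as $z=(u,z',z'')$. Then $\|P'\|\asymp\ell$ and $\|P''\|+\|P'''\|\le C\ell$. For a sufficiently small fixed $\eta_0$,

$$\|P(\psi')-P(\psi)\|\ge C^{-1}\rho(\psi)\min\{1,\psi'-\psi\}\qquad(\psi'>\psi).\tag{B.2}$$

To see this, use the first component when $\psi'\le\psi+1/2$, the second when $\psi+1/2\le\psi'\le2\psi$, and the third otherwise.

*A tube around the track.* For small $r>0$, let

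$$\mathcal T=\{P(\psi)+\nu:\ \psi>3,\ \nu\perp P'(\psi),\ \|\nu\|<r\rho\}.$$

The representation is unique. By (B.2), two candidate values of $\psi$ differ by $O(r)$, and between them $t\mapsto\langle z-P(t),P'(t)\rangle$ has derivative $-\|P'\|^2+O(r\ell^2)<0$.

By the implicit function theorem, $\mathcal T$ is open and $\psi,\nu$ are smooth functions of $z$, with

$$\nabla\psi=\frac{P'}{\|P'\|^2-\langle\nu,P''\rangle},\qquad\|\nabla^2\psi\|\le\frac C{\ell^2},\qquad\|\nabla\nu\|\le C,\qquad\nabla\tfrac12\|\nu\|^2=\nu.\tag{B.3}$$

These constants do not depend on $r$. Put $Q=\|\nu\|/\rho$ and $\mathcal K=\{z\in\mathcal T:Q\le r/4,\ \psi\ge10\}$.

**Lemma B.1.** *There is $\epsilon_0\in(0,r)$ with the following property. Let $z\in\mathcal K$, $0<\alpha\le1$, $\|\zeta\|\le\epsilon_0\rho$, and $z^+=z-\alpha\nu+\alpha\zeta$. Then $z^+\in\mathcal T$, $Q(z^+)\le r/4$, and $|\psi(z^+)-\psi(z)|\le1/20$. Moreover,*

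$$\psi(z^+)-\psi(z)=\alpha\langle\mathbf n,\zeta\rangle\quad\text{with}\quad\big\|\mathbf n-P'/\|P'\|^2\big\|\le Cr/\ell,$$

*where $C$ does not depend on $r$.*

**Proof.** Moving from $z$ to $z-\alpha\nu$ fixes $\psi$ and multiplies $Q$ by $1-\alpha$. The remaining segment has length at most $\alpha\epsilon_0\rho$. While it stays in $\{Q\le r/2,\ |\psi-\psi(z)|\le1\}$, both $Q$ and $\psi$ are $C/\rho$-Lipschitz along it. For small $\epsilon_0$, they change by at most $\alpha\min\{r/4,1/20\}$, so the segment stays in that set and the first claims follow. Take $\mathbf n$ to be the average of $\nabla\psi$ on the segment, and apply (B.3). ∎

*The base objective.* Let $\chi$ be a smooth function of $(Q^2,\psi)$, with bounded derivatives, that equals one when $Q\le r/2$ and $\psi\ge5$ and vanishes when $Q\ge3r/4$ or $\psi\le4$. Then $\|\nabla^j\chi\|=O(\rho^{-j})$ for $j\le2$.

Suppose a function $p$ on $\mathcal T$ has a locally Lipschitz gradient, and $\|\nabla^jp\|=O(\rho^{2-j})$ almost everywhere for $j=0,1,2$. Then $\chi p$, extended by zero, is bounded and has a bounded Lipschitz gradient. Indeed, cutting it off smoothly on $N\le\psi\le N+1$ gives compactly supported functions with uniformly bounded Hessians, and these converge in $C^1$ as $N\to\infty$.

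This applies to $\|\nu\|^2$ and to $V(\psi)/\psi$ for any smooth periodic $V$. It also applies to $\sin\log\psi-W(z')$, because $\|z'-\Gamma(\log\psi)\|=O(\rho)$. Set $S=W(z')+\chi\cdot(\sin\log\psi-W(z'))$ and

$$F_0(z,v)=\tfrac12\chi\|\nu\|^2+\epsilon\chi_0(v)\big(\tfrac14v^4-\tfrac12v^2-vS(z)\big).$$

Here $0<\epsilon\le1/25$, and $\chi_0$ is a smooth compactly supported function equal to one on $[-4,4]$. On $\mathcal K\times[-3,3]$,

$$\nabla_zF_0=\nu-\frac{\epsilon v\cos\log\psi}{\psi}\nabla\psi,\qquad\partial_vF_0=\epsilon(v^3-v-\sin\log\psi).$$

**Lemma B.2.** *Let $z_k\in\mathcal K$, $v_1=0$, and $v_{k+1}=v_k-\alpha_k\partial_vF_0(z_k,v_k)$. Suppose that $s_k=\log\psi(z_k)$ satisfies $s_k\to\infty$ and $s_{k+1}-s_k\to0$, and that $s_{k'}\ge s_k-1/10$ for all large $k$ and all $k'>k$. Then $(z_k,v_k)$ is bounded and has a limit point at which $\partial_vF_0\ne0$.*

**Proof.** Each step changes $v$ by at most one and points inward when $2\le|v|\le3$. Hence $|v_k|\le3$. The tube is bounded as well.

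Suppose $v_k^3-v_k-\sin s_k\to0$, so that $v_{k+1}-v_k\to0$. Let $m$ be large. When $s_k$ first reaches $2\pi m-\pi/2$ we have $v_k<-1$, and when it first reaches $2\pi m+\pi/2$ we have $v_k>1$. Between these times there are $k<k'$ with $v_k=-1/2+o(1)$ and $v_{k'}=1/2+o(1)$. Then $\sin s_k=3/8+o(1)$ and $\sin s_{k'}=-3/8+o(1)$. Both arguments lie in $2\pi m+[-\pi/2-1/10,\pi/2]$, so $s_{k'}\le s_k-3/4+o(1)$. This is a contradiction. ∎

### B.2. A Ratchet

Let $t_k=1+\sum_{j<k}\alpha_j$. A *window of length $\tau$* is the set of indices for which $t_k$ lies in a given half-open interval of length $\tau$ in $[1,\infty)$. We take $\Theta_1$ to be a single point and write $\vartheta_k=\theta_2^k$.

**Lemma B.3.** *For each $q\in[0,1]$ there is $C_2\ge1$ with the following property. Let $\sigma_j:\Theta_2\to[0,1]$ have pairwise disjoint supports and Lipschitz constants $O(2^{j(1+q)/2})$. Suppose that almost surely, for all large $j$:*

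(R1) *There are $2^{j+1}$ disjoint windows of length $\tau_j=C_22^{jq}$, all later than those for $j-1$, that are alternately "on" and "off." Throughout an on window $\sigma_j(\vartheta_k)=1$, and throughout an off window every $\sigma_l(\vartheta_k)$ is zero.*

(R2) *If $q=1$, then $\sigma_j(\vartheta_k)=0$ whenever $t_k>8^j$.*

*Then every class containing this learner is unsafe.*

**Proof.** Choose $j_0$ so that, with probability at least $1-\delta$, both conditions hold for all $j\ge j_0$. We work on this event.

*The instance.* Take smooth 1-periodic functions $V,U$ such that, modulo one,

- $V'=-1$ outside $[0.2,0.3]$;
- $U'\le0$ on $[-0.1,0.6]$, and $U'=-1$ on $[0.1,0.4]$.

Let $\chi_1$ be smooth, with values in $[0,1]$, equal to one on $[1/2,2]$, and supported in $[1/4,4]$. Put $\hat\psi=\arg(u)/2\pi$ and $C_3=13(1+\max|V'|)$. Define

$$A(u;\vartheta)=\sum_{j\ge j_0}2^{-j}\sigma_j(\vartheta)\,\chi_1\big(\|u\|/\ell(2^j)\big),$$

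$$g(x;\vartheta)=F_0(x)+12\epsilon\chi V(\psi)/\psi+C_3\epsilon A(u;\vartheta)U(\hat\psi).$$

For each $\vartheta$, at most one summand of $AU$ is present. Its derivatives of order $m\le2$ in $u$ are $O(2^{-j}\ell(2^j)^{-m})=O(1)$. Since $2^{-j}/\ell(2^j)=2^{-j(1+q)/2}$, both $g$ and $\nabla g$ are Lipschitz in $\vartheta$.

The sequence $y_k$ has a deterministic bound. Let $f$ be bounded, with $|f'|,|f''|\le1$, and equal to the identity on an open interval containing every $y_k$ and the range of $g$. Assumption 2.1 then holds, and $x_{k+1}=x_k-\alpha_k\nabla g(x_k;\vartheta_k)$. The same is true for the accelerated scheme of YFS, whose additional term in the update of $y$ is $O(\alpha_k)=O(\beta_k)$. Start at $(P(2^{j_0}),0)$, and write $\psi_k=\psi(z_k)$.

*One step.* In $\mathcal K$, the step has the form in Lemma B.1, with $\|\zeta\|\le C\epsilon(1/\psi+A)/\ell$. Assume for now that $\|\zeta\|\le\epsilon_0\rho$. We have $\hat\psi=\psi+O(r)$ modulo one. The inner products of $\|P'\|^2\mathbf n$ with $\nabla\psi$ and with $\nabla\hat\psi$ are $1+O(r)$, and its inner product with $\nabla\log\|u\|$ is $O(r+1/\psi)$. The derivative of $\chi_1$ contributes only when $q<1$ and $2^j\asymp\psi$. Therefore

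$$\psi_{k+1}-\psi_k=\frac{\alpha_k\epsilon}{\|P'\|^2}\left[\frac{-12V'(\psi)+v\cos\log\psi+O(r+1/\psi)}{\psi}-C_3A\,U'(\hat\psi)\big(1+O(r)\big)\right].$$

Choose $r$ small and $j_0$ large so that these error terms, and the error in $\hat\psi$, are at most $1/20$. The bracket is then at least $8/\psi$ in each of the following cases:

1. $\psi\bmod1\in[0,0.05]\cup[0.5,0.55]$, whatever the parameter;
2. $\psi\bmod1\in[0,0.5]$, $2^j\le\psi<2^{j+1}$, and $\sigma_j(\vartheta_k)=1$, because then $A\ge1/\psi$;
3. $\psi\bmod1\in[0.5,1]$, and every $\sigma_l(\vartheta_k)$ is zero.

Steps in $\psi$ have size at most $0.05$. By case 1, $\psi_k$ never falls below a multiple of $1/2$ that it has reached. In particular, $z_k$ remains in $\mathcal K$.

*The bound on $\zeta$.* If $q<1$, then $A\le C/\psi$, so a small $\epsilon$ suffices. If $q=1$, then (R2) gives $A\le\min\{1/\psi_1,t_k^{-1/3}\}$. In this case we show by induction that $\psi_k\le\psi_1+1+t_k^{2/3}$. This inequality implies $A\le2\rho$, and hence the bound on $\zeta$ at step $k$ for small $\epsilon$. If $\psi_k\le\psi_1+t_k^{2/3}$, the inequality for $k+1$ is immediate. Otherwise,

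$$\psi_{k+1}-\psi_k\le C\epsilon\alpha_kt_k^{-1/3}\le t_{k+1}^{2/3}-t_k^{2/3}.$$

In both cases, $\epsilon$ depends only on $q$.

*Progress.* For $\psi<2^{j+1}$, cases 2 and 3 give increments of at least $\alpha_k2^{-jq}/C$. The steps in a window sum to at least $\tau_j-1$. For large $C_2$, an on window followed by an off window therefore takes $\psi\ge m$ to $\psi\ge m+1$, for each integer $m\in[2^j,2^{j+1})$. By induction, $\psi\ge2^{j+1}$ after the windows of index $j$. Lemma B.2 applies, and $\partial_vF=\partial_vF_0$. ∎

### B.3. Necessity in Theorem 2.1

Assume $a+c\le1$, so $a<1$. For a constant $M\ge1$, set $T_j=M2^{j(1+q)}$ and $K_j=T_j^{1/(1-a)}$. *Epoch $j$* consists of the indices with $T_j\le t_k<2T_j$, and there $k\asymp K_j$.

The epoch contains $B_j=\lfloor M2^j/(4C_2)\rfloor$ consecutive *rounds*, each made of four windows of length $\tau_j$. A round *succeeds* if its second window is on and its fourth is off. Condition (R1) holds if at least $2^j$ rounds succeed.

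*Class A.* Take $q=0$, $M=4C_2$, and $\omega_j=T_j^{-1/2}$. Let $\sigma_j(\vartheta)=\sigma(\|\vartheta\|/\omega_j)$, where $\sigma$ is a Lipschitz cutoff equal to one on $[0.95,1.05]$ and supported in $[0.9,1.1]$. The supports are disjoint, and the level $0.85\,\omega_j$ lies in a gap between them.

Let $\bar\varrho_k=\omega_j$ in the first half of each round of epoch $j$, let $\bar\varrho_k=0.85\,\omega_j$ in the second half, and let $\bar\varrho_k=1$ before the first epoch. Then $\bar\varrho_k^2\asymp k^{a-1}=O(k^{-c})$. The learner $\vartheta_k=\bar\varrho_k$, with true parameter zero, succeeds in every round.

*Class B with $c<a$.* Keep these switches, now on a disk in $\mathbb R^2$ large enough that the projection never acts. Use the loss $\frac12\|\vartheta\|^2+\xi\Psi(\vartheta)$, where $\xi$ is a fair sign, and start from $\vartheta_1=(1,0)$. We arrange that $\nabla\Psi(\vartheta_k)=\varsigma_k\vartheta_k^\perp/\|\vartheta_k\|$. The norm $\varrho_k=\|\vartheta_k\|$ is then deterministic:

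$$\varrho_{k+1}^2=(1-\gamma_k)^2\varrho_k^2+\gamma_k^2\varsigma_k^2.$$

Choose $\varsigma_k^2=(2+o(1))\bar\varrho_k^2/\gamma_k$, which is bounded, using the $o(1)$ term to make the $\varrho_k$ positive and distinct. Then $\varrho_k^2$ is a moving average of $(1+o(1))\bar\varrho_k^2$. Over each window, the weight of the past shrinks by a factor $\exp(-K_j^{a-c}/C)$. Hence $\varrho_k/\bar\varrho_k\to1$ on second and fourth windows, and all late rounds succeed.

It remains to construct $\Psi$. Each $\vartheta_k$ has finitely many possible values. These sets are disjoint for different $k$ and accumulate only at zero. Around each possible value $p$, place the linear function that vanishes at $p$ and has the prescribed gradient. Cut these functions off smoothly in disjoint balls of radii at most $\min\{\|p\|/2,\|p\|^2\}$. Their sum $\Psi$ is differentiable everywhere and has bounded gradient, so the learner belongs to Class B.

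*Class B with $c\ge a$ and $a+4c\le3$.* Use the coin learner (2.1). We have

$$\vartheta_k=\sum_{l<k}G_{kl}\xi_l,\qquad G_{kl}=\gamma_l\prod_{m=l+1}^{k-1}(1-\gamma_m).\tag{B.4}$$

As $c<1$, $\sum_lG_{kl}^2\sim\gamma_k/2$ and $\max_l|G_{kl}|=O(\gamma_k)$. Thus $\vartheta_k/\sqrt{\gamma_k}$ converges in law to $N(0,1/2)$. Hoeffding's inequality also gives $|\vartheta_k|\le k^{-c/2}\log(2k)$ for all large $k$, almost surely.

Put $d=\min\{c-a,(1-a)/2\}$. The two hypotheses $a+c\le1$ and $a+4c\le3$ say exactly that $d\ge2c-1$. Choose $q\in[0,1]$ with $q/(1+q)=d/(1-a)$, so that $\tau_j=C_2M^{-q/(1+q)}K_j^d$. For a small $\eta>0$, define

$$N_j=\tau_jK_j^a,\qquad R_j=K_j^{-c/2},\qquad\omega_j=\tfrac\eta2K_j^{-c}\sqrt{N_j/C_2}.$$

Up to constants, these are the number of iterations in a window, the typical size of $\vartheta_k$, and its typical displacement in a window. Our choices give

$$N_j\to\infty,\qquad K_j^{-c}N_j\le C_2,\qquad\omega_j\le\eta R_j/2,\qquad\omega_j^{-1}=O(T_j^{1/2}).$$

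Let $\sigma_j(\vartheta)=\hat\sigma(\vartheta/R_j)\,\sigma(\vartheta/\omega_j)$, with both factors Lipschitz and $[0,1]$-valued. Here $\hat\sigma$ equals one on $[1-2\eta,1+2\eta]$ and is supported in $[1-3\eta,1+3\eta]$. The function $\sigma$ is 1-periodic, equal to one near $0$, and equal to zero near $1/2$. The supports are disjoint for a small $\eta$ independent of $M$, and the Lipschitz constants are as required. If $q=1$ and $t_k>8^j$, then $k\ge K_j^{3/2}/C$, so $\vartheta_k=o(R_j)$ almost surely. This proves (R2).

Call a round *good* if its first index $m$ satisfies $|\vartheta_m/R_j-1|\le\eta$. In a good round, consider $Y=(\vartheta_k-\vartheta_m)/\omega_j$ as a function of $t=(t_k-t_m)/\tau_j\in[0,4]$. Conditionally on the past, it is an Euler scheme with sign increments, vanishing mesh, and asymptotically constant coefficients for

$$dY=-(\lambda Y+\lambda')\,dt+\lambda''\,d\mathcal B,$$

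where $\mathcal B$ is a Brownian motion and

$$\lambda=O(K_j^{-c}N_j),\qquad\lambda'=O\big((K_j^{-c}N_j)^{1/2}\big),\qquad\lambda''\asymp1.$$

These coefficients and the phase $\vartheta_m/\omega_j\bmod1$ lie in a compact set independent of $M$.

The round succeeds if $|Y|<2$ throughout and the phase plus $Y$ lies in the interior of $\{\sigma=1\}$ on $[0.9,2.1]$ and in the interior of $\{\sigma=0\}$ on $[2.9,4]$. This is a nonempty open set of paths. Its probability under the diffusion is positive by Girsanov's theorem and is lower semicontinuous in the coefficients and the phase. By compactness and Donsker's theorem, every late good round succeeds with conditional probability at least some $p_1>0$ independent of $M$.

To count good rounds, take a Lipschitz function $H$ with $H(1)=1$ and $0\le H\le\mathbf 1_{[1-\eta,1+\eta]}$. The normal limit gives $\mathbb EH(\vartheta_m/R_j)\ge p_2>0$ in late epochs, with $p_2$ independent of $M$. For $m<m'$ in the epoch, (2.1) bounds the covariance of $H(\vartheta_m/R_j)$ and $H(\vartheta_{m'}/R_j)$ by $C\prod_{l=m}^{m'-1}(1-\gamma_l)$. The average over the first indices of the rounds thus has variance $O(B_j^{-1}+K_j^{c-1})$, which is summable in $j$.

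By Chebyshev's inequality and Borel–Cantelli, almost surely every late epoch has at least $p_2B_j/2$ good rounds. Azuma's inequality then gives at least $p_1p_2B_j/4$ successes in every late epoch. This exceeds $2^j$ when $M$ is large, and Lemma B.3 completes the proof. ∎

### B.4. Necessity in Theorem 3.1(a)

Assume $a+2c\le1<a+b$, so that $2c<b\le a<1$. Both levels use the coin learner $\vartheta_k$. Set

$$p=\frac{1-a}{2c}\ge1,\qquad H(\vartheta)=\operatorname{sgn}(\vartheta)|\vartheta|^p,\qquad m_k=k^{-(1-a)/4}.$$

Let $H_k=H(\vartheta_k)$, $\bar H_1=0$, and $\bar H_{k+1}=(1-\beta_k)\bar H_k+\beta_kH_k$. Put $\iota=\min\{(b-c)/5,(1-a)/8\}$.

*Estimates for the learner.* For some $C_0\ge1$, with probability at least $1-\delta$, all $k\ge1$ satisfy

$$|H_k|\le C_0m_kk^\iota,\qquad|\bar H_k|\le C_0m_kk^{-2\iota},\qquad\frac{m_k^{-2}}{C_0}-C_0\le\sum_{j<k}\alpha_jH_j^2\le C_0m_k^{-2}.\tag{B.5}$$

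To prove this, clip the argument of $H_k$ at $\pm k^{-c/2}\log(2k)$. Almost surely this changes only finitely many terms, which gives the first bound. After clipping, $H_k$ and $H_k^2$ are Lipschitz in $\vartheta_k$ with constants $\tilde O(m_kk^{c/2})$ and $\tilde O(m_k^2k^{c/2})$.

The matrix in (B.4) has bounded absolute row and column sums. By Schur's test and the bounded differences inequality, a centered sum of $l_k$-Lipschitz functions of $\vartheta_k$ is sub-Gaussian with variance proxy $C\sum_kl_k^2$. We apply this twice.

- The clipped $\bar H_k$ has mean zero by symmetry and variance proxy $\tilde O(m_k^2k^{c-b})$.
- The clipped sum $\sum_{K\le j<2K}\alpha_jH_j^2$ has mean $\asymp m_K^{-2}$, by Khintchine's inequality and the normal limit, and variance proxy $\tilde O(m_K^{-4}K^{c-1})$.

Borel–Cantelli gives (B.5) with an almost surely finite random constant, and hence with a deterministic $C_0$ on an event of probability at least $1-\delta$. We work on that event.

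*The instance.* Take $q=1$, a small $\lambda>0$, and $\epsilon=\lambda^5$. Define

$$g(x;\vartheta)=\big(F_0(x),\ \tilde u,\ \lambda H(\vartheta)\tilde u\big),\qquad f(y;\vartheta)=y^0+\lambda H(\vartheta)\langle y^1,(y^2)^\perp\rangle,$$

where $\tilde u$ is a smooth compactly supported function equal to $u$ for $\|u\|\le2$. Truncate each argument of $f$ smoothly outside a bounded set containing the range of $g$ and the values of $y_k$ obtained below. Assumption 2.1 holds, and $F(x;\theta)=F_0(x)$ for every $\theta$.

Start from $z_1=P(\psi_1)$, $v_1=0$, and $y_1=g(x_1;0)$. While $z_k\in\mathcal K$, the step has the form in Lemma B.1, with

$$\zeta_k=\big(\lambda^2H_k^2(y_k^1)^\perp-\lambda H_k(y_k^2)^\perp,\,0,\,0\big)+O(\epsilon/\psi_k).$$

*The trajectory.* We choose $r$ small, then $\psi_1$ large, and then $\lambda$ small. Constants below do not depend on $\lambda$. We show by induction that $z_k\in\mathcal K$, that Lemma B.1 applies to all earlier steps, and that

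$$\psi_1-1+\frac{\lambda^2m_k^{-2}}{20C_0}\le\psi_k\le\psi_1+1+2C_0\lambda^2m_k^{-2}.\tag{B.6}$$

This holds for $k=1$. Suppose it holds up to $k$. The tracking errors obey

$$\begin{aligned}y_{j+1}^1-u_{j+1}&=(1-\beta_j)\big[y_j^1-u_j-(u_{j+1}-u_j)\big],\\ y_{j+1}^2-\lambda\bar H_{j+1}u_{j+1}&=(1-\beta_j)\big[y_j^2-\lambda\bar H_ju_j-\lambda\bar H_j(u_{j+1}-u_j)\big].\end{aligned}$$

For $j<k$, we have $\|u_{j+1}-u_j\|\le\alpha_j\rho(\psi_j)\le C\beta_j\psi_1^{-1/2}$. Since $b<1$, these recursions give

$$\|y_k^1-u_k\|\le C\psi_1^{-1/2},\qquad\|y_k^2\|\le C\lambda m_kk^{-2\iota},$$

with $C$ independent of $\psi_1$. Also, $\epsilon/\psi_k\le20C_0\lambda^3m_k^2$. Therefore

$$\|\zeta_k\|\le C\lambda^2m_k^2k^{2\iota}\le C\lambda^2m_k\le\epsilon_0\rho(\psi_k),$$

and Lemma B.1 applies to step $k$. The number $d_k=\langle\mathbf n,((y_k^1)^\perp,0,0)\rangle$ equals $1/(2\pi)+O(r+\psi_1^{-1/2})$, so it lies in $[1/10,1]$. Hence

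$$\psi_{k+1}-\psi_k=\lambda^2\alpha_k\big[d_kH_k^2+O\big(m_k^2(k^{-\iota}+\lambda)\big)\big].\tag{B.7}$$

For small $\lambda$, the absolute values of the error terms up to step $k$ sum to at most

$$C\lambda^2m_k^{-2}(k^{-\iota}+\lambda)\le\lambda^2\big(m_k^{-2}/(20C_0)+C'\big).$$

Together with (B.5), this gives (B.6) for $k+1$ and closes the induction.

*Conclusion.* By (B.6), $\psi_k\to\infty$, and $\psi_k\asymp\lambda^2m_k^{-2}$ for large $k$. Suppose that $k$ is large, $k'>k$, and $\psi_{k'}<\psi_k$. Then (B.6) gives $m_{k'}^{-2}\le60C_0^2m_k^{-2}$. The main term in (B.7) is nonnegative, so

$$\psi_k-\psi_{k'}\le C\lambda^2m_k^{-2}(k^{-\iota}+\lambda)\le\psi_k/20.$$

Thus $\log\psi_{k'}\ge\log\psi_k-1/10$. Lemma B.2 yields a nonstationary limit point of $F_0=F(\cdot;\theta^*)$. ∎
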